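\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}

\title{\textbf{The Calendar, Not the Window: Identification and Estimation in Event Studies with Finite-Lived Information Effects and Leakage}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy announcement both makes a decision and discloses information. We determine what asset prices identify about the effect of the decision when disclosure is unknown. Prices are rational expectations of fundamentals, which consist of a light-tailed L\'evy background and light-tailed i.i.d.\ policy shocks. Information may be withheld, leaked or garbled in any way, subject only to a finite bound on leads and lags. We find the sharp identified set for every announcement calendar with a bounded number of meetings per period. The causal effect is identified in all such economies if and only if the cumulative number of announcements departs without bound from every linear trend. A rule of eight meetings a year fails this condition. Under that rule, with Gaussian shocks, a nonsingular Brownian background and an unknown lag bound, every effect fits the entire price record, even when the jumps show perfect relative exogeneity. For a known lag bound, and under moment and weak dependence conditions that allow stochastic volatility, we obtain the minimax rate for every calendar and an estimator attaining it. The rate is $T^{-1/2}$ after a mid-sample change in meeting frequency and $T^{-1/4}$ for i.i.d.\ random calendars. A fixed annual schedule admits no uniformly consistent estimator. For equally spaced meetings and Gaussian prices we give sharp bounds in closed form.
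\end{abstract}

\section{Introduction}

Because policy responds to the economy, its effects cannot be read off ordinary correlations. A leading remedy is to compare the movements of two asset prices in the minutes around an announcement, one tracking expected policy and the other an outcome [see, e.g., Kuttner (2001) and Nakamura and Steinsson (2018)]. Casini and McCloskey (2024) gave this practice a formal basis. Under separability, the regression recovers a weighted average of marginal causal effects when the policy shock dominates everything else in the window, a condition they call \emph{relative exogeneity}. They assess it by comparing announcement windows with control windows.

That condition concerns shocks, whereas the data are prices, and a price moves when the market learns of a shock rather than when it occurs. An announcement may release weeks of accumulated news about the economy along with the decision. This is the information effect of Romer and Romer (2000) and Nakamura and Steinsson (2018). The decision may also leak beforehand or be understood only later. A large jump therefore need not be a policy shock. Existing methods separate the two by restricting the signs of their effects or by measuring the information. We ask what prices identify when nothing is assumed about the content of disclosure.

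In our model background shocks arrive at a constant rate, each meeting creates a policy shock, and prices are conditional expectations. The market's information is unknown. We require only that nothing is known more than $q$ periods early and that nothing stays secret for more than $q$ periods, for some finite $q$. Disclosure can then move price variation across dates but cannot change its total, whereas a decision adds to the total. Whether the two can be told apart depends on the number $N(t)$ of meetings held by date $t$. Call the calendar \emph{balanced} if $N(t)-\lambda t$ is bounded for some $\lambda$.

Our main result, Theorem \ref{thm:id}, gives the sharp identified set when the background is a L\'evy process, the policy shocks are i.i.d., and both have all exponential moments. If the calendar is not balanced, the joint distribution of the policy shock and its effect is identified. This holds for nonlinear and heterogeneous responses, with any degree of endogeneity and any positive shock variance. If the calendar is balanced, the whole continuous-time record identifies the distribution of the \emph{sum} of background and policy shocks per meeting, and nothing more about the two components. With Gaussian shocks and a nonsingular Brownian background, the identified set for the causal effect is then the real line. A rule of eight scheduled meetings a year, which the Federal Open Market Committee (FOMC) follows, is balanced.

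Theorem \ref{thm:minimax} is the finite-sample counterpart. It takes a bound on $q$ as known and uses only moment and weak dependence conditions. For every calendar and sample length $T$, the minimax risk equals, up to constants and truncation at one, the value of a convex program that depends only on the meeting dates. The program also gives the weights of an optimal estimator. A mid-sample change in meeting frequency yields the rate $T^{-1/2}$, and an i.i.d.\ random calendar yields $T^{-1/4}$. If the calendar is randomized independently of the shocks, stationarity can be dropped and the rate $T^{-1/6}$ remains attainable (Theorem \ref{thm:random}).

Theorem \ref{thm:bounds} gives the sharp identified set for equally spaced meetings, Gaussian prices and known $q$. It shows that the policy shock must dominate the background accumulated over $2q$ periods, however narrow the window is. In a calibration to the variance ratio reported by Casini and McCloskey (2024), the set becomes the real line once $q$ reaches about eight to eleven hours of control-window volatility.

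Three restrictions should be kept in view. The market is informationally efficient. Disclosure changes when fundamentals are learned but does not change the fundamentals. Finally, the policy shocks are those created at meetings; a policy disturbance that accrues steadily over time counts as background.

Section \ref{sec:id} sets out the model and the identification results and discusses earlier work. Section \ref{sec:est} treats estimation, Section \ref{sec:bounds} derives the bounds, and Section \ref{sec:emp} calibrates them. Section \ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Identification with Information Effects and Leakage}\label{sec:id}

\subsection{Event Study Design}

Time is continuous. Meetings occur at known dates $0<\tau_1<\tau_2<\cdots$. We write $N(t)=\#\{k:\tau_k\le t\}$ and assume throughout that $\sup_t\{N(t+1)-N(t)\}<\infty$. A fully informed observer would revise the expected policy variable and the expected outcome by the cumulative amount
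\begin{equation}
W(t)=B(t)+\sum_{k\le N(t)}s_k\in\R^2,\qquad s_k=(e_k,y_k)'.
\end{equation}
The background $B$ collects omitted factors and outcome shocks, together with the systematic reaction of policy to them. Its two coordinates may be arbitrarily dependent. Meeting $k$ changes policy by an exogenous amount $e_k$ and changes the outcome by $y_k$. The reduced form of the linear simultaneous equations model in Casini and McCloskey (2024) has this structure, with $y_k=\beta e_k$.

More generally, let $y_k=Y_k(e_k)-\E Y_k(e_k)$, where the potential outcome function $Y_k(\cdot)$ is random and independent of $e_k$. Put $\Sigma=\Var(B(1))$ and $\Omega=\Var(s_k)$. The main parameter is
\begin{equation}\label{eq:beta}
\beta=\frac{\Omega_{12}}{\Omega_{11}}=\int\frac{\partial\,\E Y_k(d)}{\partial d}\,\omega(d)\,\mathrm{d}d,\qquad
\omega(d)=\frac{\Cov(\mathbf 1\{e_k\ge d\},e_k)}{\Var(e_k)}.
\end{equation}
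The first equality is our definition. The second holds under mild regularity and shows that $\beta$ is a convex average of marginal causal effects [cf.\ Yitzhaki (1996) and Koles\'ar and Plagborg-M\o ller (2025)].

The researcher does not observe $W$. The data are the changes in two prices $P(t)=(D(t),Y(t))'$, which are the market's expectations of where $W$ will end up.

\begin{example}[No informational friction]
If the market sees each shock when it occurs, then $P=W$. As the window shrinks, relative exogeneity holds and the event study estimand tends to $\beta$.
\end{example}

\begin{example}[Information effects]
The central bank sees $B$ at once and the public sees it a quarter later. At a meeting the public observes the sum of $e_k$ and the bank's reaction to unpublished news, together with a statement. The price jump mixes the two sources, and later data releases unmix them.
\end{example}

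\begin{example}[Leakage]
Insiders receive signals about $e_k$ in the week before a meeting and trade on them [cf.\ Cieslak, Morse and Vissing-Jorgensen (2019)]. How much leaks may depend on the decision and on the history of the economy.
\end{example}

\subsection{Identification Conditions}

The shocks \emph{dated after} $t$ are the increments $B(u)-B(t)$ for $u>t$ and the $s_k$ with $\tau_k>t$. The remaining shocks are \emph{dated up to} $t$.

\begin{assumption}[Fundamentals]\label{as:fund}
(i) $B$ is a mean-zero L\'evy process. The $s_k$ are i.i.d.\ with mean-zero law $\mu$ and are independent of $B$. We have $\Omega_{11}>0$, and
\[
\psi(z)=\log\E e^{z'B(1)}\quad\text{and}\quad\kappa(z)=\log\E e^{z's_1}
\]
are finite for all $z\in\R^2$.
(ii) There is a filtration $(\cH_t)$ such that the shocks dated up to $t$ are $\cH_t$-measurable and the shocks dated after $t$ are jointly independent of $\cH_t$.
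\end{assumption}

\begin{assumption}[Finite-lived informational differences]\label{as:info}
There are a number $q<\infty$ and a market filtration $(\cF_t)$ such that, for all $t\ge0$,
\[
\cF_t\subseteq\cH_{t+q},\qquad \cH_t\subseteq\cF_{t+q},\qquad P(t)=\E\bigl(W(t+q)\mid\cF_t\bigr).
\]
\end{assumption}

The filtration $(\cH_t)$ may contain any additional noise that enters signals. The market filtration need not be Gaussian, stationary or Markov, and it may depend on the calendar. Since $W$ is a martingale, $P(t)=\E(W(u)\mid\cF_t)$ for every $u\ge t+q$. Thus $P$ is a martingale too, and neither leakage nor an information effect produces serial correlation in price changes.

For $t\ge q$ we have $W(t-q)=\E(P(t)\mid\cH_{t-q})$. Hence, in the positive semidefinite order,
\begin{equation}\label{eq:sandwich}
\Var\,W(t-q)\preceq\Var\,P(t)\preceq\Var\,W(t+q).
\end{equation}
The \emph{backlog} $\Gamma(t)=\Var\,W(t)-\Var\,P(t)$ is therefore bounded, and for $u<t$,
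\begin{equation}\label{eq:cons}
\Var\bigl(P(t)-P(u)\bigr)=(t-u)\Sigma+\{N(t)-N(u)\}\Omega+\Gamma(u)-\Gamma(t).
\end{equation}
Shrinking the window removes the first term. So does subtracting a control window. Neither removes the backlog released by the announcement. The backlog becomes negligible only over intervals in which the number of meetings differs from its trend by a large amount.

\begin{defn}
The calendar is \emph{balanced}, with frequency $\lambda>0$, if $\sup_{t\ge0}|N(t)-\lambda t|<\infty$.
\end{defn}

A calendar with a fixed number of meetings in each year is balanced, however they are placed within the year. A calendar with nondegenerate i.i.d.\ meeting counts is almost surely not balanced.

\subsection{Identification Results}

A \emph{structure} is a collection $(B,(s_k),(\cH_t),(\cF_t),q)$ satisfying Assumptions \ref{as:fund}--\ref{as:info}. Two structures with the same calendar are \emph{observationally equivalent} if they give the same law to $\{P(t)-P(0):t\ge0\}$. The identified set consists of the pairs $(\widetilde\psi,\widetilde\mu)$ of all structures equivalent to the true one. In this section $q$ is unknown.

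\begin{thm}\label{thm:id}
Let Assumptions \ref{as:fund}--\ref{as:info} hold.
\begin{enumerate}
\item[(i)] If the calendar is not balanced, the identified set is $\{(\psi,\mu)\}$.
\item[(ii)] If the calendar is balanced with frequency $\lambda$, a pair $(\widetilde\psi,\widetilde\mu)$ allowed by Assumption \ref{as:fund}(i) belongs to the identified set if and only if
\begin{equation}\label{eq:idset}
\widetilde\psi+\lambda\widetilde\kappa=\psi+\lambda\kappa,
\end{equation}
where $\widetilde\kappa$ is the cumulant generating function of $\widetilde\mu$.
\end{enumerate}
\end{thm}

Part (i) identifies $\beta$. It also identifies the law of $y_k$ given $e_k=d$, which is the law of the potential outcome $Y_k(d)$ up to a location shift common to all $d$. The policy shock need not be large, and prices need not jump at announcements.

Part (ii) holds for every true information structure, including $P=W$. The proof constructs, for each pair satisfying \eqref{eq:idset}, an economy with the same prices almost surely at every date. Jump sizes, the fit of the event study regression, control windows and intraday volatility patterns therefore exclude no such pair.

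\begin{cor}\label{cor:id}
Let Assumptions \ref{as:fund}--\ref{as:info} hold and let the calendar be balanced.
\begin{enumerate}
\item[(i)] If $\mu$ is infinitely divisible (for example, Gaussian) and the Brownian component of $B$ has nonsingular covariance, the identified set for $\beta$ is $\R$.
\item[(ii)] If $\mu$ has bounded support, no other law with bounded support appears in the identified set.
\end{enumerate}
\end{cor}

Theorem \ref{thm:id}(i) and Corollary \ref{cor:id}(i) together show that \emph{$\beta$ is identified at every structure if and only if the calendar is not balanced}. Corollary \ref{cor:id}(ii) marks the limit of the negative result: a decision that could not have accumulated gradually leaves a trace in the total. This escape relies on analytic continuation and on the exact distributional assumptions, and we claim no rate of estimation for it.

\subsection{Relation to the Literature}

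The closest work is Casini and McCloskey (2024). They describe leakage by a moving average in the policy shock and argue that modest leakage leaves relative exogeneity intact. Theorem \ref{thm:id} does not contradict their identification results. It shows that on a balanced calendar their key condition can appear to hold perfectly in prices while failing for the underlying shocks.

Identification through heteroskedasticity requires the other shocks to have the same variance in event and control windows [Rigobon (2003) and Rigobon and Sack (2004)]. Later work examines weak identification, nonlinearity and time-varying compliance in that design [Lewis (2022), Koles\'ar and Plagborg-M\o ller (2025) and Casini, McCloskey, Rolla and Pala (2025)]. An information effect violates the equal-variance requirement itself. Methods aimed at information effects bring in sign restrictions [Jaroci\'nski and Karadi (2020)], central bank forecasts [Miranda-Agrippino and Ricco (2021)], or market responses to data releases [Nunes, Ozdagli and Tang (2022) and Zhu (2023)]. Bauer and Swanson (2023) dispute the empirical importance of the effect. We know of no earlier result giving the identified set, or the optimal rate, over all information structures in a class such as Assumption \ref{as:info}.

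Several ideas are borrowed. That information can shift variance over time without changing its total is central to French and Roll (1986); see also Augenblick and Rabin (2021). Chahrour and Jurado (2018) prove an observational equivalence between different information structures in linear Gaussian models. Recovering the step distribution of a random walk observed with small errors goes back to B\'artfai (1966). The use of complex zeros in Corollary \ref{cor:id}(ii) is classical [see Linnik and Ostrovskii (1977)]. The duality in Theorem \ref{thm:minimax} follows the approach of Donoho (1994), and the calculation for random calendars is related to the taut string estimates of Lifshits and Setterqvist (2015).

\subsection{Robustness and Additional Restrictions}

On an unbalanced calendar, identification of $\beta$ alone uses only \eqref{eq:cons} and boundedness of $\Gamma$. The inclusion $\cH_t\subseteq\cF_{t+q}$ can then be replaced by $\sup_t\E|W(t+q)-P(t)|^2<\infty$, because $\Var\,P(t)=\Var\,W(t+q)-\Var(W(t+q)-P(t))$. This permits learning that is never complete.

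On a balanced calendar, \eqref{eq:cons} shows what kind of extra assumption suffices. Suppose that $\Gamma(\tau_k)$ does not depend on $k$, as when each meeting brings the market exactly up to date. The price change from one meeting to the next then has covariance $(\tau_k-\tau_{k-1})\Sigma+\Omega$, so two different spacings identify $\Omega$. The identification here comes from the restriction on disclosure.

\section{Properties of the Calendar-Weighted Estimator}\label{sec:est}

We now observe one price path on $[0,T]$, where $T$ is an integer. A bound on $q$ is known, and the unit of time is chosen so that Assumption \ref{as:info} holds with $q=1$. Define
\[
a_j=N(j)-N(j-1),\qquad x_j=W(j)-W(j-1),\qquad p_j=P(j)-P(j-1),
\]
and let $\bar a\ge1$ bound the $a_j$. We replace Assumption \ref{as:fund} by a weaker condition, which allows stochastic volatility and heavy tails.

\begin{assumption}[Moments]\label{as:mom}
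$W$ is an $(\cH_t)$-martingale with $W(0)=0$. For a constant $K$ and all $j$:
(i) $\E|x_j|^4\le K$;
(ii) $\E x_jx_j'=\Sigma+a_j\Omega$, where $\Omega_{11}\ge1/K$ and $\beta=\Omega_{12}/\Omega_{11}\in[-K,K]$;
(iii) $\sum_l|\Cov(x_{j,i}x_{j,i'},\,x_{l,i}x_{l,i'})|\le K$ for $i,i'\in\{1,2\}$.
\end{assumption}

Let $\mathcal M_K$ be the class of economies that satisfy Assumption \ref{as:mom} and satisfy Assumption \ref{as:info} with $q=1$. For $w\in\R^T$, let $|w|$ be the Euclidean norm and let $\TV(w)=\sum_{j=0}^T|w_{j+1}-w_j|$, with $w_0=w_{T+1}=0$. Define
\begin{equation}\label{eq:rho}
\rho_T=\min\Bigl\{|w|+\TV(w):\ \sum_{j=1}^Tw_j=0,\ \sum_{j=1}^Tw_ja_j=1\Bigr\}.
\end{equation}
The constraints remove the background and retain the policy shock. In the objective, $|w|$ measures sampling error and $\TV(w)$ measures the distortion that disclosure can cause. With $w$ the minimizer, let
\begin{equation}\label{eq:est}
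\widehat\Omega=\sum_{j=1}^Tw_jp_jp_j',\qquad
\widehat\beta=\frac{\widehat\Omega_{12}}{\max(\widehat\Omega_{11},1/K)}\ \text{ truncated to }[-K,K].
\end{equation}
If $a_1=\cdots=a_T$, set $\rho_T=\infty$ and $\widehat\beta=0$.

\begin{thm}\label{thm:minimax}
There is $K_0$, depending only on $\bar a$, with the following property. For $K\ge K_0$ there are constants $0<c_1\le c_2<\infty$, depending only on $K$ and $\bar a$, such that for every $T$ and every calendar with $a_j\le\bar a$,
\[
c_1\min(1,\rho_T)\le\inf_{\check\beta}\sup_{\mathcal M_K}\E|\check\beta-\beta|\le\sup_{\mathcal M_K}\E|\widehat\beta-\beta|\le c_2\min(1,\rho_T).
\]
The infimum is over all estimators based on the entire path $\{P(t)-P(0):0\le t\le T\}$. The lower bound holds already for Gaussian economies that satisfy Assumption \ref{as:fund} with $y_k=\beta e_k$.
\end{thm}

Uniformly consistent estimation is thus possible if and only if $\rho_T\to0$. This is a finer question than that of Theorem \ref{thm:id}, which treats the law of prices as known. The estimator samples prices once per period, so intraperiod data cannot improve the worst-case rate.

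Apart from truncation, $\widehat\beta$ has the same form as Rigobon's estimator. His weights alternate between event and control dates, so their total variation does not vanish when meetings are isolated. The optimal weights instead compare long stretches that have many meetings with long stretches that have few.

\begin{cor}\label{cor:rates}
\begin{enumerate}
\item[(i)] If the calendar is balanced, then $\rho_T\ge1/\sup_t|N(t)-\lambda t|$ for all $T$.
\item[(ii)] Consider calendars for which $N(t)-\lambda_1\min(t,T_1)-\lambda_2(t-T_1)^+$ is bounded uniformly in $t\le T$ and in $T$. If $\lambda_1\ne\lambda_2$ and the integers $T_1$ satisfy $T_1/T\to\pi\in(0,1)$, then $\rho_T\asymp T^{-1/2}$.
\item[(iii)] If the $a_j$ are i.i.d., bounded and nondegenerate, then $T^{1/4}\rho_T$ and its reciprocal are bounded in probability.
\end{enumerate}
\end{cor}

In case (iii), Theorem \ref{thm:minimax} applies to the realized calendar. Rate-optimal weights come from dividing the sample into groups of about $\sqrt T$ periods and weighting each group by its excess number of meetings.

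So far the average background covariance has been constant. Randomizing the calendar makes this unnecessary. Let $n_j$ be the background shock in period $j$. In the next theorem, $s_j$ denotes the shock that would occur if a meeting were held in period $j$, so that $x_j=n_j+a_js_j$. Put $\cG_j=\sigma(n_1,\dots,n_j,s_1,\dots,s_{j-1})$ and
\[
\Omega_T=\frac1T\sum_{j=1}^T\E(s_js_j'\mid\cG_j),\qquad \beta_T=\Omega_{T,12}/\Omega_{T,11}.
\]
Thus $\beta_T$ is a convex average over time of state-dependent versions of \eqref{eq:beta}.

\begin{thm}\label{thm:random}
Let the $a_j$ be i.i.d.\ Bernoulli with known mean $\lambda\in(0,1)$, independent of the sequence $(n_j,s_j)$. Suppose that $\E(|n_j|^4+|s_j|^4)\le K$, $\E(s_j\mid\cG_j)=0$ and $\Omega_{T,11}\ge1/K$. Suppose also that, given the calendar, $W$ is an $(\cH_t)$-martingale and Assumption \ref{as:info} holds with $q=1$. Divide the periods into consecutive groups of length $\lceil T^{1/3}\rceil$, the last possibly shorter. For $j$ in group $I$, let
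\[
w_j=\frac{\sum_{i\in I}(a_i-\lambda)}{T\lambda(1-\lambda)}.
\]
With these weights, $\widehat\Omega_{12}/\widehat\Omega_{11}-\beta_T=O_{\mathbb P}(T^{-1/6})$.
\end{thm}

Only the dates are randomized, and they may be published in advance. Volatilities, endogeneity and causal effects may drift or break arbitrarily within the moment bounds. We do not claim that the exponent $1/6$ is optimal.

\section{Sharp Bounds for Regular Calendars}\label{sec:bounds}

Corollary \ref{cor:id}(i) leaves $q$ unrestricted. We now ask what a known bound on $q$ delivers when meetings are equally spaced and prices look exactly as the event study method supposes.

\begin{thm}\label{thm:bounds}
Let $\tau_k=(k-\frac12)L$. Suppose that $P(t)-P(0)$ is distributed as a driftless Brownian motion with covariance $\Sigma_0\succ0$ plus independent $\mathcal N(0,\Omega_0)$ jumps at the $\tau_k$. Fix $q$ with $0<2q<L$, and put $\ell=2q$ and $\ell^*=\ell L/(L-\ell)$. Let $\Omega\succeq0$ have $\Omega_{11}>0$. A structure with this $q$ and with $\Var(s_k)=\Omega$ generates the observed law if and only if
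\begin{equation}\label{eq:bounds}
-\ell\,\Sigma_0\preceq\Omega_0-\Omega\preceq\ell^*\Sigma_0 .
\end{equation}
\end{thm}

The most favorable case for an event study is $\Omega_0=\sigma^2b_0b_0'$ with $b_0=(1,\beta_0)'$ and $\sigma^2>0$. As the window shrinks, the variance ratio diverges, the $R^2$ of the regression tends to one if $\beta_0\ne0$, and the slope tends to $\beta_0$. Define
\[
v(\beta)=(-\beta,1)\,\Sigma_0\,(-\beta,1)',\qquad J=\sigma^2b_0'\Sigma_0^{-1}b_0 .
\]
The number $J$ is the size of the jump measured in periods of ordinary news.

\begin{cor}\label{cor:bounds}
In this case, among structures with the given $q$ and a linear response $y_k=\beta e_k$, the identified set consists of all $\beta$ such that
\begin{equation}\label{eq:closed}
J\,(J+\ell-\ell^*)\,\frac{(\beta-\beta_0)^2\det\Sigma_0}{v(\beta)\,v(\beta_0)}\le\ell\,\ell^* .
\end{equation}
It equals $\R$ if and only if $2q\ge JL/(J+L)$.
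\end{cor}

As $q\to0$, the set is an interval around $\beta_0$ with half-width asymptotic to $2q\sqrt{\det\Sigma_0}/\sigma^2$. This resembles the worst-case bias of Casini and McCloskey (2024), with the length of the window replaced by $2q$. The researcher chooses the window, but $q$ is a property of the economy.

\section{Empirical Illustration}\label{sec:emp}

This section is a calibration from published figures. For the data of Nakamura and Steinsson (2018), Casini and McCloskey (2024) report that the variance of the policy surprise is $32.43$ times as large in 30-minute FOMC windows as in control windows. They conclude that the event study estimator performs well when the background correlation $\varrho$ between the policy variable and the regression error is at most about $0.4$ to $0.5$.

Measure time in half hours and suppose that ordinary news arrives at the control-window rate. Then $\sigma^2/\Sigma_{0,11}=31.43$ and $J=31.43/(1-\varrho^2)$. This is $15.7$ hours if $\varrho=0$ and $21.0$ hours if $|\varrho|=0.5$. By Corollary \ref{cor:bounds}, the identified set is the real line whenever $q\ge J/2$, which is $7.9$ and $10.5$ hours in the two cases. The corresponding clock time is longer to the extent that markets are quieter overnight.

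This does not show that an information effect is present. It shows that, in the Gaussian benchmark, the observed variance ratio gives no protection against leads and lags of that length.

Variation of the kind in Corollary \ref{cor:rates}(ii) exists elsewhere. The European Central Bank in 2015 and the Bank of England in 2016 moved from monthly policy meetings to eight a year. Using these reforms requires the average background covariance to be stable across them. It also requires that the reform changed the annual variance of policy shocks, as Assumption \ref{as:mom}(ii) implies.

\section{Conclusions}\label{sec:concl}

When prices are rational expectations, fundamentals are time-homogeneous and informational differences are finite-lived, disclosure only redistributes variation over time. Whether the effect of a policy decision is identified in all such economies then depends on the calendar alone. We have obtained the sharp identified set, the minimax rate for every calendar, and explicit bounds for Gaussian prices with equally spaced meetings. Under a fixed annual schedule, a guarantee of point identification from prices requires further restrictions on disclosure or on the distribution of the shocks.

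\appendix
\section{Mathematical Proofs}

For matrices, $|\cdot|$ is the Frobenius norm, and $\|X\|_r=(\E|X|^r)^{1/r}$. The constant $C$ may change from line to line. The two lemmas below make precise the sense in which disclosure conserves variation.

\begin{lem}\label{lem:cgf}
Under Assumptions \ref{as:fund}--\ref{as:info}, for each $z\in\R^2$, as $t\to\infty$,
\[
\log\E e^{z'(P(t)-P(0))}=t\psi(z)+N(t)\kappa(z)+O(1).
\]
\end{lem}

\begin{proof}
Let $t\ge2q$ and $X=P(t)-P(0)$. The variable $P(0)$ is measurable with respect to $\cH_q\subseteq\cH_{t-q}\subseteq\cF_t$. Hence
\[
X=\E\bigl(W(t+q)-P(0)\mid\cF_t\bigr),\qquad \E(X\mid\cH_{t-q})=W(t-q)-P(0).
\]
By Jensen's inequality,
\[
\E e^{z'(W(t-q)-P(0))}\le\E e^{z'X}\le\E e^{z'(W(t+q)-P(0))}.
\]
For $u\ge q$, Assumption \ref{as:fund} gives
\[
\E e^{z'(W(u)-P(0))}=\E e^{z'(W(q)-P(0))}\,\exp\bigl[(u-q)\psi(z)+\{N(u)-N(q)\}\kappa(z)\bigr].
\]
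The first factor is positive, and it is finite by the Cauchy--Schwarz and Jensen inequalities. The claim follows because $N(t+q)-N(t-q)$ is bounded.
\end{proof}

\begin{lem}\label{lem:path}
Let $W$ be an $(\cH_t)$-martingale with $W(0)=0$ and $\E|x_j|^4\le K$ for all $j$. Let Assumption \ref{as:info} hold with $q=1$. There is an absolute constant $C$ such that, for all $w\in\R^T$,
\[
\Bigl\|\sum_{j=1}^Tw_j(p_jp_j'-x_jx_j')\Bigr\|_2\le C\sqrt K\,\{|w|+\TV(w)\}.
\]
\end{lem}

\begin{proof}
Put $\xi_j=W(j+1)-P(j)$ for $j\ge0$, and $x_0=0$. For $j\ge1$ the variable $W(j-1)$ is $\cF_j$-measurable. So for all $j\ge0$,
\[
\xi_j=x_j+x_{j+1}-\E(x_j+x_{j+1}\mid\cF_j),
\]
which gives $\E(\xi_j\mid\cF_j)=0$ and $\|\xi_j\|_4\le4K^{1/4}$. By definition,
\begin{equation}\label{eq:flow}
p_j+\xi_j=\xi_{j-1}+x_{j+1}.
\end{equation}
Conditioning on $\cF_j$ shows that $\|p_j\|_4\le5K^{1/4}$. Define
\[
Q_j=\xi_j\xi_j'-x_{j+1}x_{j+1}',\qquad U_j=\xi_{j-1}x_{j+1}',\qquad V_j=p_j\xi_j'.
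\]
Each has $\|\cdot\|_2\le C\sqrt K$. Taking the outer product of each side of \eqref{eq:flow} with itself gives
\[
p_jp_j'-x_jx_j'=Q_{j-1}-Q_j+U_j+U_j'-V_j-V_j'.
\]
Summation by parts gives $\sum_{j=1}^Tw_j(Q_{j-1}-Q_j)=\sum_{j=0}^T(w_{j+1}-w_j)Q_j$, whose norm is at most $C\sqrt K\,\TV(w)$.

Since $\cF_{j-1}\subseteq\cH_j$, the variable $\xi_{j-1}$ is $\cH_j$-measurable. Thus $U_j$ is $\cH_{j+1}$-measurable with $\E(U_j\mid\cH_j)=0$, and the $U_j$ are orthogonal. Next, $\E(V_j\mid\cF_j)=0$, and $V_j$ is measurable with respect to $\cH_{j+1}\subseteq\cF_{j+2}$. Thus $V_j$ and $V_l$ are orthogonal when $|j-l|\ge2$. It follows that $\sum_jw_jU_j$ and $\sum_jw_jV_j$ have norm at most $C\sqrt K\,|w|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

If two structures are observationally equivalent, Lemma \ref{lem:cgf} shows that
\[
t\{\psi(z)-\widetilde\psi(z)\}+N(t)\{\kappa(z)-\widetilde\kappa(z)\}
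\]
is bounded in $t$ for each $z$. If $\kappa(z)\ne\widetilde\kappa(z)$ for some $z$, then $N(t)-\lambda t$ is bounded for some $\lambda$, and $\lambda>0$ because $N(t)\to\infty$. On an unbalanced calendar we therefore have $\kappa=\widetilde\kappa$, and hence $\mu=\widetilde\mu$ and $\psi=\widetilde\psi$. This proves (i). On a balanced calendar, dividing by $t$ and letting $t\to\infty$ gives \eqref{eq:idset}.

It remains to construct an equivalent structure for any pair satisfying \eqref{eq:idset}.

\emph{Step 1: new shocks.} Let block $k$ consist of the increments of $B$ on $[(k-1)/\lambda,k/\lambda]$ together with $s_k$. Since $N(\tau_k)=k$ and the calendar is balanced, there is $c<\infty$ such that all dates in block $k$ lie in $(k/\lambda-c,\,k/\lambda+c)$. The blocks are i.i.d., and their totals
\[
X_k=B(k/\lambda)-B((k-1)/\lambda)+s_k
\]
have cumulant generating function $\psi/\lambda+\kappa$. By \eqref{eq:idset}, the total of a block generated from $(\widetilde\psi,\widetilde\mu)$ has the same law.

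Enlarge the probability space by i.i.d.\ uniform variables $\zeta_k$, independent of everything else. Blocks take values in a Polish space, so a block generated from $(\widetilde\psi,\widetilde\mu)$ has a regular conditional law given its total. Use $\zeta_k$ to draw from this law at the value $X_k$. The resulting new block $k$ is a measurable function of $(X_k,\zeta_k)$, has the law prescribed by $(\widetilde\psi,\widetilde\mu)$, and has total $X_k$. The new blocks are i.i.d. Joining them gives $\widetilde B$, $(\widetilde s_k)$ and $\widetilde W$ satisfying Assumption \ref{as:fund}(i).

\emph{Step 2: new full information.} Let $\cH_u$ be trivial for $u<0$, and set
\[
\widetilde\cH_t=\sigma(\text{new shocks dated up to }t)\vee\cH_{t-2c}\vee\sigma(\zeta_k:k/\lambda\le t-c).
\]
Fix $t$ and let $m=\#\{k\ge1:k/\lambda\le t-c\}$. Blocks $k\le m$ are dated before $t$, and blocks $k>m$ are dated after $t-2c$.

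The original shocks dated after $t-2c$ are independent of $\cH_{t-2c}$. Among them, those in blocks $k>m$ are independent of the others. Hence the original blocks $k>m$ are jointly independent of the $\sigma$-field generated by $\cH_{t-2c}$ and the original blocks $k\le m$. It follows that the new blocks $k>m$ are jointly independent of
\[
\mathcal A=\cH_{t-2c}\vee\sigma(X_k,\zeta_k:k\le m).
\]
These new blocks split into two independent parts, namely their shocks dated up to $t$ and their shocks dated after $t$. The second part comprises all new shocks dated after $t$. The first part and $\mathcal A$ together generate a $\sigma$-field containing $\widetilde\cH_t$. This verifies Assumption \ref{as:fund}(ii).

\emph{Step 3: new market information.} Set $\widetilde\cF_t=\cF_t\vee\sigma(\zeta_k:k/\lambda\le t)$ and $\widetilde q=q+2c$. From $\cF_t\subseteq\cH_{t+q}$ we get $\widetilde\cF_t\subseteq\widetilde\cH_{t+\widetilde q}$. Conversely, the new shocks dated up to $t$ are functions of the pairs $(X_k,\zeta_k)$ with $k/\lambda\le t+c$. These $X_k$ are measurable with respect to $\cH_{t+2c}\subseteq\cF_{t+\widetilde q}$. Hence $\widetilde\cH_t\subseteq\widetilde\cF_{t+\widetilde q}$.

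\emph{Step 4: prices.} Fix $t$, take $n$ with $n/\lambda-c>t+\widetilde q$, and let $S=X_1+\cdots+X_n$. Then $S-W(t+q)$ is a sum of original shocks dated after $t+q$. Likewise $S-\widetilde W(t+\widetilde q)$ is a sum of new shocks dated after $t+\widetilde q$. These sums have mean zero given $\cF_t$ and $\widetilde\cF_t$, respectively. Since the $\zeta_k$ are independent of $\sigma(S)\vee\cF_t$,
\[
\widetilde P(t)=\E(S\mid\widetilde\cF_t)=\E(S\mid\cF_t)=P(t)\quad\text{a.s.}\tag*{$\square$}
\]

\subsection{Proof of Corollary \ref{cor:id}}

(i) Fix $\widetilde\beta\in\R$. Put $b=(1,\widetilde\beta)'$ and $\widetilde\mu=\mathcal N(0,\varepsilon bb')$. Since $\mu$ is infinitely divisible, $\psi+\lambda\kappa$ is the cumulant generating function of a mean-zero L\'evy process with nonsingular Brownian component. For small $\varepsilon>0$, so is
\[
\widetilde\psi(z)=\psi(z)+\lambda\kappa(z)-\lambda\varepsilon(z'b)^2/2.
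\]
The pair $(\widetilde\psi,\widetilde\mu)$ satisfies \eqref{eq:idset}, and Theorem \ref{thm:id}(ii) applies.

(ii) Let $\widetilde\mu$ have bounded support and let \eqref{eq:idset} hold. Fix $z\in\R^2$. For $\zeta\in\mathbb C$ put $M(\zeta)=\E e^{\zeta z's_1}$, and define $\widetilde M$ in the same way. Both are entire functions of order at most one. The cumulant generating function of a L\'evy process with all exponential moments extends to an entire function [Sato (1999), Theorem 25.17]. So $f(\zeta)=\{\widetilde\psi(\zeta z)-\psi(\zeta z)\}/\lambda$ is entire, and the identity $M=\widetilde Me^f$ extends from $\R$ to $\mathbb C$.

Thus $M$ and $\widetilde M$ have the same zeros with the same multiplicities. By Hadamard's factorization theorem, $f$ is affine. The zero means give $f(0)=f'(0)=0$, so $M=\widetilde M$. As $z$ was arbitrary, $\mu=\widetilde\mu$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:minimax}}

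\emph{Upper bound.} Suppose $\rho_T<\infty$. The constraints in \eqref{eq:rho} give $\sum_jw_j\E x_jx_j'=\Omega$, so
\[
\widehat\Omega-\Omega=\sum_jw_j(p_jp_j'-x_jx_j')+\sum_jw_j(x_jx_j'-\E x_jx_j').
\]
Lemma \ref{lem:path} bounds the first sum. By Assumption \ref{as:mom}(iii) and $2|w_jw_l|\le w_j^2+w_l^2$, each entry of the second sum has variance at most $K|w|^2$. Hence $\|\widehat\Omega-\Omega\|_2\le C\sqrt K\rho_T$. Since $\Omega_{11}\ge1/K$ and $|\beta|\le K$,
\[
|\widehat\beta-\beta|\le K|\widehat\Omega_{12}-\Omega_{12}|+K^2|\widehat\Omega_{11}-\Omega_{11}|.
\]
In all cases $|\widehat\beta-\beta|\le2K$. The upper bound follows.

\emph{Lower bound, Step 1: decomposing the calendar.} Let $\mathcal K\subset\R^T$ be the set of vectors with coordinates $c+r_j+g_j-g_{j-1}$, where $c\in\R$, $|r|\le1$ and $\max_{0\le j\le T}|g_j|\le1$. It is the sum of a line and a compact convex set, so it is closed and convex. Its support function is infinite unless $\sum_jw_j=0$. In that case summation by parts shows that it equals $|w|+\TV(w)$.

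Let $\bar\rho=\min(1,\rho_T)$. By \eqref{eq:rho} and homogeneity, $\bar\rho\sum_jw_ja_j\le|w|+\TV(w)$ whenever $\sum_jw_j=0$. Hence $\bar\rho\,(a_1,\dots,a_T)\in\mathcal K$. Put $\varepsilon=1/\{4(\bar a+3)\}\le1/16$ and $\theta=\varepsilon\bar\rho$. After rescaling,
\begin{equation}\label{eq:decomp}
\theta a_j=c+r_j+g_j-g_{j-1}\quad(1\le j\le T),\qquad |r|\le\varepsilon,\qquad\max_j|g_j|\le\varepsilon .
\end{equation}
This forces $|c|\le\varepsilon(\bar a+3)=1/4$. Set $g_j=g_T$ for $j>T$.

\emph{Step 2: two economies.} Let $Z_1,Z_2$ be standard Brownian motions and let the $e_k$ be standard normal, all mutually independent. Put $v_1=(1,1)'/\sqrt2$ and $v_2=(1,-1)'/\sqrt2$. For $\eta\in\{-1,1\}$ define
\[
B(t)=v_1Z_1((1-\eta c)t)+v_2Z_2((1+\eta c)t),\qquad s_k=e_k(1,\eta\theta)',
\]
and let $(\cH_t)$ be generated by these shocks. Then $\beta=\eta\theta$ and Assumption \ref{as:fund} holds. The $x_j$ are independent Gaussian vectors with covariances bounded in terms of $\bar a$, so Assumption \ref{as:mom} holds for $K\ge K_0(\bar a)$.

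For $t\in[j,j+1)$, let $\cF_t$ be generated by the $s_k$ with $\tau_k\le j$ and by the paths of $Z_1$ and $Z_2$ up to the times
\[
(1-\eta c)j+\tfrac14-\eta g_j\qquad\text{and}\qquad(1+\eta c)j+\tfrac14+\eta g_j,
\]
respectively. We have $0<\frac14\pm g_j<\frac34\le1\pm c$. So these times increase in $j$, and $\cH_j\subseteq\cF_j\subseteq\cH_{j+1}$. Thus Assumption \ref{as:info} holds with $q=1$.

\emph{Step 3: comparing the laws.} The price is constant on each interval $[j,j+1)$, so the data are $p_1,\dots,p_T$. These are independent centered Gaussian vectors. With $d_j=c+g_j-g_{j-1}$, equation \eqref{eq:decomp} gives
\[
\Var(p_j)=\begin{pmatrix}1&-\eta d_j\\-\eta d_j&1\end{pmatrix}+a_j\begin{pmatrix}1&\eta\theta\\ \eta\theta&\theta^2\end{pmatrix}
=\begin{pmatrix}1+a_j&\eta r_j\\ \eta r_j&1+a_j\theta^2\end{pmatrix}.
\]
The two economies differ only in the sign of a correlation $\gamma_j$ with $|\gamma_j|\le|r_j|$. Their Kullback--Leibler divergence is
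\[
\sum_{j=1}^T\frac{2\gamma_j^2}{1-\gamma_j^2}\le\frac{2\varepsilon^2}{1-\varepsilon^2}<\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Since $|\check\beta-\theta|+|\check\beta+\theta|\ge2\theta$, any estimator has risk at least $\theta/2=\varepsilon\bar\rho/2$ in one of the two economies. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:rates}}

Suppose that $a_j=\lambda+r_j+g_j-g_{j-1}$ for $1\le j\le T$. Summation by parts shows that any $w$ feasible in \eqref{eq:rho} satisfies $1\le|w||r|+\TV(w)\max_j|g_j|$. Hence
\begin{equation}\label{eq:dual}
1/\rho_T\le\max\{|r|,\ \textstyle\max_j|g_j|\}.
\end{equation}

(i) Apply \eqref{eq:dual} with $r=0$ and $g_j=N(j)-\lambda j$.

(ii) Taking $\lambda=0$, $g=0$ and $r_j=a_j$ gives $\rho_T\ge1/(\bar a\sqrt T)$. For the upper bound, take $w_j=1/T_1$ for $j\le T_1$ and $w_j=-1/(T-T_1)$ otherwise. These weights sum to zero and satisfy $\sum_jw_ja_j\to\lambda_1-\lambda_2\neq0$. Moreover $|w|=O(T^{-1/2})$ and $\TV(w)=O(T^{-1})$. Normalizing them proves the claim.

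(iii) Let $\lambda$ and $\sigma_a^2>0$ be the mean and variance of $a_j$. For the upper bound, form $n=\lfloor T/h\rfloor$ consecutive groups of length $h=\lceil\sqrt T\rceil$. Let $A_i$ be the number of meetings in group $i$, let $\bar A$ be the average of the $A_i$, and let $S=\sum_i(A_i-\bar A)^2$. We have $\E S=(n-1)h\sigma_a^2$ and $\Var(S)=O(nh^2)$, so $S/T\to\sigma_a^2$ in probability. When $S>0$, set $w_j=(A_i-\bar A)/S$ in group $i$ and $w_j=0$ in any remaining periods. These weights are feasible, and
\[
|w|+\TV(w)\le\sqrt{h/S}+2\sqrt{n/S}=O_{\mathbb P}(T^{-1/4}).
\]

For the lower bound, let $Z_j=\sum_{i\le j}(a_i-\lambda)$ and $m=\lceil T^{1/4}\rceil$. Put $t_0=0$, and let $t_i$ be the first $j>t_{i-1}$ with $|Z_j-Z_{t_{i-1}}|\ge m$. These times are finite almost surely. Let $f$ interpolate $Z$ linearly between them, and set $r_j=f_j-f_{j-1}$ and $g_j=Z_j-f_j$. The steps of $Z$ are bounded by $\bar a$, so $|g_j|\le2(m+\bar a)$. By the strong Markov property,
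\[
\E|r|^2\le(m+\bar a)^2\sum_{i\ge1}\E\frac{\mathbf 1\{t_{i-1}<T\}}{t_i-t_{i-1}}
=(m+\bar a)^2\,\E(1/t_1)\,\E\#\{i\ge1:t_{i-1}<T\}.
\]
The increments $Z_{t_i\wedge T}-Z_{t_{i-1}\wedge T}$ are orthogonal, their second moments sum to $\sigma_a^2T$, and each has absolute value at least $m$ when $t_i\le T$. The last factor is therefore at most $1+\sigma_a^2T/m^2$. Doob's inequality gives $\mathbb P(t_1\le k)\le\E Z_k^4/m^4\le Ck^2/m^4$. Splitting the following sum at $k=m^2$ yields
\[
\E(1/t_1)=\sum_{k\ge1}\frac{\mathbb P(t_1\le k)}{k(k+1)}\le\frac C{m^2}.
\]
Hence $\E|r|^2\le C\sqrt T$, and \eqref{eq:dual} gives $1/\rho_T=O_{\mathbb P}(T^{1/4})$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:random}}

Let $h=\lceil T^{1/3}\rceil$ and $Z_I=\sum_{i\in I}(a_i-\lambda)$, so that $\E Z_I^2\le h$. There are at most $2T/h$ groups. Thus $\E|w|^2\le Ch/T$ and $\E\,\TV(w)\le Ch^{-1/2}$. Applying Lemma \ref{lem:path} conditionally on the calendar gives
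\[
\widehat\Omega=\sum_jw_jx_jx_j'+O_{\mathbb P}\bigl(\sqrt{h/T}+h^{-1/2}\bigr).
\]
Write $x_jx_j'=n_jn_j'+a_jG_j$, where $G_j=s_js_j'+n_js_j'+s_jn_j'$. Given the sequence $(n_j,s_j)$, the matrices $Z_I\sum_{j\in I}x_jx_j'$ are independent across groups, with means $\lambda(1-\lambda)\sum_{j\in I}G_j$. Their unconditional second moments are at most
\[
\E Z_I^2\cdot\E\Bigl\{\sum_{j\in I}(|n_j|+|s_j|)^2\Bigr\}^2\le Ch^3 .
\]
Therefore $\sum_jw_jx_jx_j'=T^{-1}\sum_jG_j+O_{\mathbb P}(h/\sqrt T)$.

The matrices $G_j-\E(s_js_j'\mid\cG_j)$ are martingale differences with bounded second moments, so $T^{-1}\sum_jG_j=\Omega_T+O_{\mathbb P}(T^{-1/2})$. Altogether, $\widehat\Omega-\Omega_T=O_{\mathbb P}(T^{-1/6})$. The result follows from $\Omega_{T,11}\ge1/K$ and $\Omega_T=O_{\mathbb P}(1)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:bounds}}

Write $\Delta=\Omega_0-\Omega$.

\emph{Necessity.} Dividing \eqref{eq:cons} by $t$ and letting $t\to\infty$ gives $\Sigma=\Sigma_0+\Delta/L$. By \eqref{eq:sandwich} and the martingale property, for $q\le u<t$,
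\[
\Var\,W(t-q)-\Var\,W(u+q)\preceq\Var\bigl(P(t)-P(u)\bigr)\preceq\Var\,W(t+q)-\Var\,W(u-q).
\]
In the right inequality, take $t=\tau_2$ and $u\uparrow\tau_2$. This gives $\Omega_0\preceq\ell\Sigma+\Omega$, that is, $\Delta\preceq\ell(\Sigma_0+\Delta/L)$, or $\Delta\preceq\ell^*\Sigma_0$. In the left inequality, take $t=\tau_2+q$ and $u\uparrow\tau_2-q$. This gives $\Omega\preceq\ell\Sigma_0+\Omega_0$.

\emph{Sufficiency.} An invertible linear change of coordinates commutes with conditional expectations. We may therefore assume that $\Sigma_0=I$ and $\Delta=\mathrm{diag}(\delta_1,\delta_2)$, with $-\ell\le\delta_i\le\ell^*$. Let $\delta_i^+$ and $\delta_i^-$ be the positive and negative parts, let $\Delta^\pm=\mathrm{diag}(\delta_1^\pm,\delta_2^\pm)$, and put $\nu_i=1+\delta_i/L>0$. Then
\begin{equation}\label{eq:packet}
\Omega_0+\Delta^-=\Omega+\Delta^+,\qquad \delta_i^-/2\le q,\qquad \delta_i^+/(2\nu_i)\le q .
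\end{equation}
We construct a process $M$ with the observed law, and a process $W$ with $\mathcal N(0,\Omega)$ policy shocks and Brownian background of covariance $\mathrm{diag}(\nu_1,\nu_2)$. The meeting splits each cycle $[(k-1)L,kL]$ into two halves. Each half receives an independent copy of the following construction, in which $u\in[0,L/2]$ is the distance from the meeting. The construction has two independent ingredients, a packet and a common noise.

The \emph{packet} has two versions.
\begin{itemize}
\item Its $M$-version consists of an $\mathcal N(0,\Omega_0/2)$ jump at the meeting and, in each coordinate $i$, Brownian increments of variance rate $1$ over $u\le\delta_i^-/2$.
\item Its $W$-version consists of an $\mathcal N(0,\Omega/2)$ jump at the meeting and, in each coordinate $i$, Brownian increments of variance rate $\nu_i$ over $u\le\delta_i^+/(2\nu_i)$.
\end{itemize}
Within each version the components are independent. By \eqref{eq:packet}, the totals of the two versions have the same Gaussian law, and we couple the versions so that their totals coincide. Also by \eqref{eq:packet}, both versions lie within distance $q$ of the meeting.

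The \emph{common noise} supplies all remaining increments. For each coordinate $i$, take an independent standard Brownian motion on $[0,(L-\delta_i^-)/2]$. Its increment at position $r$ is assigned
\[
\text{to $M$ at distance }r+\frac{\delta_i^-}2,\qquad\text{and to $W$ at distance }\frac{r+\delta_i^+/2}{\nu_i}.
\]
Both distances equal $L/2$ at the right endpoint. At $r=0$ they differ by at most $q$, by \eqref{eq:packet}. Their difference is affine in $r$, so it never exceeds $q$ in absolute value.

Add up these increments in calendar time, summing the two half jumps at each meeting. Then $M$ and $W$ have the required laws, and $M(kL)=W(kL)$ for every $k$.

Let $\cF_t$ be generated by the Brownian increments and the separate half jumps of $M$ dated up to $t$. Add to it both versions of the packet preceding $\tau_k$ when $t\ge\tau_k$, and both versions of the packet following $\tau_k$ when $t\ge\tau_k+q$. Define $\cH_t$ in the same way from $W$. A packet is added in full only once all its components have occurred in both processes. Hence the future increments of $M$ are independent of $\cF_t$, and the future shocks of $W$ are independent of $\cH_t$.

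Each increment of the common noise enters the two filtrations at dates at most $q$ apart. Each component of a packet enters both during $[\tau_k-q,\tau_k]$, or both during $[\tau_k,\tau_k+q]$. Thus $\cF_t\subseteq\cH_{t+q}$ and $\cH_t\subseteq\cF_{t+q}$. Finally, for $kL\ge t+q$,
\[
P(t)=\E(W(kL)\mid\cF_t)=\E(M(kL)\mid\cF_t)=M(t).\tag*{$\square$}
\]

\subsection{Proof of Corollary \ref{cor:bounds}}

A linear response means that $\Omega$ is a positive multiple of $bb'$, where $b=(1,\beta)'$. Let $u_0$ and $u$ be the unit vectors along $\Sigma_0^{-1/2}b_0$ and $\Sigma_0^{-1/2}b$. Since $b'\Sigma_0^{-1}b=v(\beta)/\det\Sigma_0$, the squared sine of the angle between them is
\[
x=\frac{(\beta-\beta_0)^2\det\Sigma_0}{v(\beta)v(\beta_0)}.
\]
By Theorem \ref{thm:bounds}, $\beta$ belongs to the identified set if and only if, for some $s>0$,
\[
s\,uu'\preceq Ju_0u_0'+\ell I\qquad\text{and}\qquad Ju_0u_0'\preceq s\,uu'+\ell^*I .
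\]
For $A\succ0$, the relation $yy'\preceq A$ is equivalent to $y'A^{-1}y\le1$. The two conditions therefore read
\[
s\le\frac{\ell(J+\ell)}{\ell+Jx}\qquad\text{and}\qquad s(\ell^*-Jx)\ge\ell^*(J-\ell^*).
\]
The second matrix inequality is preserved when $s$ increases. It suffices to check it at the largest $s$ allowed by the first. Substituting that value and clearing the denominator gives
\[
(\ell+\ell^*)\{\ell\ell^*-J(J+\ell-\ell^*)x\}\ge0,
\]
which is \eqref{eq:closed}.

The supremum of $x$ over $\beta\in\R$ is one. Every $\beta$ is thus admissible if and only if $J(J+\ell-\ell^*)\le\ell\ell^*$, that is, $(J-\ell^*)(J+\ell)\le0$. This is equivalent to $\ell\ge JL/(J+L)$. \hfill$\square$

\end{document}
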